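# Stability and Shock Formation in PDE-based Group Equivariant Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A layer of a PDE-based Group Convolutional Neural Network (PDE-G-CNN) combines convection, fractional diffusion, dilation and erosion. Each term is well understood separately. We ask whether the combined equation has a solution with bounded gradient, and whether operator splitting converges to it.

Without diffusion the answer depends on the group and on the exponent $2\alpha$ of the morphological terms. On position-orientation space it is always positive. On free nilpotent groups of step $k\ge3$ it is positive exactly when $\alpha\le k/(2k-2)$. On every connected Lie group of exponential growth, and for every $\alpha\in(1/2,1]$, there are metrics for which smooth bounded data develop a jump in finite time. On position-scale space this already happens to the lift of a straight edge.

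For $1/2<\alpha<1$ the diffusion term removes these singularities on every group, although it scales exactly like the non-linear terms.

## 1 Introduction

Smets, Portegies, Bekkers and Duits [1] build equivariant network layers from the evolution equation

$$
\partial_tW=-\mathbf cW-(-\Delta_{\mathcal G_1})^\alpha W+\|\nabla W\|_{\mathcal G_2^+}^{2\alpha}-\|\nabla W\|_{\mathcal G_2^-}^{2\alpha},\qquad W(\cdot,0)=U, \tag{1}
$$

on a homogeneous space $G/H$. The invariant vector field $\mathbf c$ and the invariant metrics are trained. They solve each term separately and compose the results. Their experiments omit diffusion, which gives the *CDE layer* (convection, dilation, erosion).

The two morphological metrics are independent, so in general neither dominates the other. The Hamiltonian is then superlinear but neither convex nor coercive. We study whether such an equation keeps gradients bounded. Calling the CDE layer *stable* if it does so for all parameters and all bounded Lipschitz data, we prove the following for $\alpha\in(1/2,1]$.

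| Group | CDE layer |
|---|---|
| $SE(d)$, compact, or nilpotent of step at most 2 | stable for every $\alpha$ |
| nilpotent of step $k=3$; free nilpotent or unitriangular of step $k\ge3$ | stable if and only if $\alpha\le k/(2k-2)$ |
| any group of polynomial growth | stable for $\alpha$ close to $1/2$ |
| any group of exponential growth | for every $\alpha$, some metrics and smooth data admit no bounded continuous solution |

With diffusion and $\alpha<1$, equation (1) is globally well posed on every $G/H$.

### 1.1 Structure of the Article

Section 2 gives the context. Section 3 collects the facts we need about groups, and Section 4 describes the layer and its solver. Section 5 treats the CDE layer and Section 6 adds diffusion. Two auxiliary proofs are in the appendix.

## 2 Context

### 2.1 The Need for a Well-Posed Layer

On $\mathbb R^d$, dilation and erosion commute with translations and are non-expansive in the supremum norm. They therefore preserve Lipschitz constants. On a group the same argument controls derivatives along *right*-invariant vector fields, whereas the layer acts through *left*-invariant ones. The two kinds of derivative differ by the adjoint representation.

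This creates a feedback. A larger gradient transports data faster, and transport over a longer distance amplifies the gradient. Our results determine when the feedback runs away. This matters for the extensions to other groups proposed in [1], which include scale-orientation scores.

### 2.2 Related Work

**PDE-G-CNNs.** The separate morphological equations and their approximate kernels are analysed in [1, 2]. Those results do not cover the sum of a dilation and an erosion term. The similarity group, where we find shocks, is used for image processing in [3].

**Hamilton–Jacobi equations.** Convergence of splitting schemes, given suitable estimates or a comparison principle, goes back to Souganidis [4] and Barles and Souganidis [5]. Liu, Manfredi and Zhou [6] observed on the Heisenberg group that it is the right-invariant Lipschitz bound that is preserved. Da Lio and Ley [7] study $w_t+f(x)|\nabla w|^2=0$ for sign-changing $f$, under additional conditions at the zeros of $f$. Our shocks arise at simple zeros of a similar coefficient. The mechanism, dilation on one side and erosion on the other, is that of the shock filter of Osher and Rudin [8].

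**Indefinite metrics.** For $\alpha=1$ and $\mathbf c=0$, the characteristics of a non-degenerate CDE layer are geodesics of a left-invariant pseudo-Riemannian metric. Guediri [9] proved completeness of such metrics in step two and gave an incomplete example in step three. Elshafei, Ferreira, Sánchez and Zeghib [10] proved completeness whenever the adjoint representation grows at most linearly. These are the closest earlier results, and Theorem 5.1 is their counterpart for viscosity solutions and general $\alpha$. Incompleteness alone does not settle the PDE question, since a characteristic may run into a kink before it escapes.

**Fractional diffusion.** Lipschitz estimates for nonlocal equations on Euclidean domains are developed in [11, 12]. In Section 6 we use the idea of the nonlinear maximum principle of Constantin and Vicol [13], and Duhamel's formula as in Droniou and Imbert [14].

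## 3 Groups & Homogeneous Spaces

### 3.1 The General Case

Throughout, $G$ is a connected Lie group with Lie algebra $\mathfrak g$, the subgroup $H$ is compact and connected, and

$$\alpha\in(\tfrac12,1],\qquad q:=\frac{2\alpha}{2\alpha-1}.$$

An invariant metric on $G/H$ lifts to a left-invariant metric on $G$ for which the quotient map is a Riemannian submersion with totally geodesic fibres. Invariant vector fields lift as well. The terms of (1) and the steps of its solver commute with pullback. It therefore suffices to prove our positive results for $H=\{e\}$.

Fix a left-invariant reference metric, with norm $|\cdot|$, distance $\operatorname{dist}$ and Lipschitz seminorm $\operatorname{Lip}$. We identify $\nabla W(x)$ with the covector $p\in\mathfrak g^*$ given by $p(Z)=(ZW)(x)$, where $Z\in\mathfrak g$ acts as a left-invariant vector field.

**Definition 3.1 (Adjoint growth).** We set
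$$\Lambda(r):=\sup\{\|\mathrm{Ad}_g\|:\operatorname{dist}(e,g)\le r\}.$$

This function is continuous and non-decreasing, and $1\le\Lambda(r)\le e^{Cr}$. By Guivarc'h and Jenkins [15], $G$ has polynomial growth if and only if $\mathfrak g$ is of *type R*, meaning that every $\operatorname{ad}X$ has purely imaginary spectrum. Otherwise $G$ has exponential growth.

### 3.2 Examples: Positions with Orientations or Scales

For the space $\mathbb M_d=SE(d)/SO(d-1)$ of positions and orientations we have $\Lambda(r)\le C(1+r)$.

Let $SIM(d)$ be the group of orientation-preserving similarities of $\mathbb R^d$. The space of positions and scales is
$$\mathbb P_d:=SIM(d)/SO(d)=\{(y,\sigma):y\in\mathbb R^d,\ \sigma>0\}.$$
It carries the invariant dual metrics

$$
Q=\sigma^2\big(a\,p_\sigma^2+b\,|p_y|^2\big),\qquad a,b>0. \tag{2}
$$

**Lemma 3.2 (Structure).**

1. If $G$ has polynomial growth, then $\Lambda(r)\le C(1+r)^{\dim G-1}$. If $G$ is nilpotent of step $k$, then $\Lambda(r)\le C(1+r)^{k-1}$.
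2. If $G$ has exponential growth, then either some $\operatorname{ad}X\neq0$ is diagonalizable over $\mathbb R$, or $G$ acts transitively on some $\mathbb P_d$ through a homomorphism to $SIM(d)$.

The proof, by standard Lie theory, is in Appendix A.1.

## 4 The PDE Layer and Its Solver

### 4.1 PDE Layer

Let $Q_\pm$ be the positive definite quadratic forms on $\mathfrak g^*$ dual to $\mathcal G_2^\pm$. The CDE equation is

$$
\partial_tW=\mathcal H(\nabla W),\qquad \mathcal H(p):=-p(\mathbf c)+Q_+(p)^\alpha-Q_-(p)^\alpha. \tag{3}
$$

The function $\mathcal H$ is $C^1$. We understand (3) in the viscosity sense.

**Definition 4.1 (Stability).** The CDE layer is *stable* on $G/H$ at exponent $\alpha$ if, for all $\mathbf c$, all $\mathcal G_2^\pm$ and all bounded Lipschitz $U$, equation (3) has a bounded solution with initial value $U$ that is Lipschitz on $G/H\times[0,T]$ for every $T$.

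**Lemma 4.2 (Comparison).** Let $V$ be a bounded upper semicontinuous subsolution and $W$ a bounded lower semicontinuous supersolution of (3) on $G\times[0,T]$. Suppose that one of them is Lipschitz. If $V\le W$ at $t=0$, then $V\le W$ everywhere.

The proof is in Appendix A.2.

### 4.2 PDE Solver

With $\nu_\alpha=(2\alpha-1)(2\alpha)^{-q}$, the substeps of [1] with exact kernels are

$$
\begin{aligned}
C_hV(x)&=V(x\exp(-h\mathbf c)),\\
P_hV&=e^{-h(-\Delta_{\mathcal G_1})^\alpha}V,\\
D_hV(x)&=\sup_y\{V(y)-\nu_\alpha h^{1-q}\operatorname{dist}_+(x,y)^q\},\\
E_hV(x)&=\inf_y\{V(y)+\nu_\alpha h^{1-q}\operatorname{dist}_-(x,y)^q\}.
\end{aligned}
$$

The solver iterates $E_hD_hP_hC_h$, and the CDE solver omits $P_h$. Each substep is monotone and commutes with left translations and with the addition of constants.

**Lemma 4.3 (Locality and consistency).** There is a constant $C_1$ with the following property. Let $S\in\{C_h,D_h,E_h\}$, let $V,V'$ be bounded and $L$-Lipschitz, and put $\varrho=C_1h(1+L^{2\alpha-1})$. Then

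$$
|SV(x)-SV'(x)|\le\sup_{\operatorname{dist}(x,y)\le\varrho}|V(y)-V'(y)|,\qquad |SV-V|\le L\varrho.
$$

Moreover, the composition of the three substeps, in any order, maps $V$ to $V+h\mathcal H(\nabla V)+o(h)$. The error is uniform on bounded subsets of $C^{1,\beta}_b(G)$, for any $\beta>0$.

*Proof.* In $E_hV(x)$, a point $y$ can improve on $y=x$ only if
$$\nu_\alpha h^{1-q}\operatorname{dist}_-(x,y)^q\le L\operatorname{dist}(x,y).$$
This forces $\operatorname{dist}(x,y)\le ChL^{2\alpha-1}$, which proves both inequalities for $E_h$. Dilation is symmetric and convection is immediate.

The Legendre transform of $v\mapsto\nu_\alpha|v|^q$ is $|p|^{2\alpha}$. A first-order expansion of $V$ in normal coordinates thus gives the contribution of each substep. The contributions add up, because $S(V+hf+o(h))=SV+hf+o(h)$ for bounded uniformly continuous $f$. ∎

## 5 Layers Without Diffusion

### 5.1 Stability

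**Theorem 5.1.** Let $U$ be bounded and $L$-Lipschitz, and let $r$ be the solution of

$$
\dot r=3C_1\big(1+(L\Lambda(r))^{2\alpha-1}\big),\qquad r(0)=0,
$$

on its maximal interval $[0,T^*)$. On this interval (3) has a unique bounded continuous solution $W$ with initial value $U$, and
$$\operatorname{Lip}W(\cdot,t)\le L\Lambda(r(t)).$$
The CDE solver converges to $W$ locally uniformly as $h\to0$. In particular, the layer is stable on every $G/H$ if

$$
\int_1^\infty\Lambda(r)^{1-2\alpha}\,dr=\infty. \tag{4}
$$

*Proof.* Let $V_j$ be the result of $j$ substeps applied to $U$. Put
$$L_j=\operatorname{Lip}V_j,\qquad r_j=C_1h\sum_{i<j}(1+L_i^{2\alpha-1}).$$
Starting from the translate $U(g\,\cdot)$ produces the functions $V_j(g\,\cdot)$, which have the same Lipschitz constants. Applying Lemma 4.3 repeatedly, with $g=\exp Z$, gives

$$
|V_j(g)-V_j(e)|\le\sup_{\operatorname{dist}(e,y)\le r_j}|U(gy)-U(y)|\le L\Lambda(r_j)|Z|.
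$$

The last step uses $gy=y\exp(\mathrm{Ad}_{y^{-1}}Z)$. The same bound holds for every left translate of $U$, so

$$
L_j\le L\Lambda(r_j). \tag{5}
$$

Since $\Lambda$ is non-decreasing, induction gives $r_j\le r(jh/3)$.

By (5) and Lemma 4.3, the iterates are uniformly Lipschitz in space and time on compact subintervals of $[0,T^*)$. They are also bounded by $\|U\|_\infty$. Hence they have locally uniform subsequential limits. Every such limit of a monotone consistent scheme is a viscosity solution [5]. Lemma 4.2 shows that this Lipschitz solution is the only bounded continuous one, so the whole family converges. Finally, (4) gives $T^*=\infty$. ∎

If $\Lambda(r)\le C(1+r)^m$, then (4) holds whenever $m(2\alpha-1)\le1$. In particular, **the CDE layer on $\mathbb M_d$ is stable for all $d$ and all $\alpha$**.

### 5.2 Gradient Blow-up

We now show that the exponent in (4) cannot be improved. For $X,Y\in\mathfrak g$, take $\mathbf c=0$ and
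$$Q_\pm(p)=|p|^2+\tfrac14\big(p(X)\pm p(Y)\big)^2.$$
Since $Q_+-Q_-=p(X)p(Y)$, we have

$$
\mathcal H(p)=\theta(p)\,p(X)\,p(Y),\qquad \theta:=\alpha\int_0^1\big(\tau Q_++(1-\tau)Q_-\big)^{\alpha-1}d\tau. \tag{6}
$$

Away from $p=0$, the factor $\theta$ is smooth, positive and homogeneous of degree $2\alpha-2$.

Suppose that $\mathrm{Ad}(\exp rX)$ is unbounded in $r$. Then $\exp(\mathbb RX)$ is closed, and left-invariant vector fields descend to the manifold
$$\mathcal M:=\exp(\mathbb RX)\backslash G.$$
A function in $C_c^\infty(\mathcal M)$ therefore pulls back to a bounded function on $G$ all of whose left-invariant derivatives are bounded. We call such functions on $G$ *regular*.

Choose a complement $\mathfrak m\cong\mathfrak g/\mathbb RX$ of $\mathbb RX$, and use the chart $s\mapsto\exp(\mathbb RX)\exp s$ for small $s\in\mathfrak m$. Put $A:=-\operatorname{ad}X$. The identity
$$\exp(s)\exp(\tau X)=\exp(\tau X)\exp(e^{\tau A}s)$$
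shows that, in this chart,

$$
X\text{ acts as }As+O(|s|^2),\qquad Y\text{ acts as }Y+O(|s|). \tag{7}
$$

Here vectors are taken modulo $\mathbb RX$. The first error term vanishes if $\mathfrak m$ is $A$-invariant.

**Theorem 5.2.** Let $G$ have polynomial growth. Suppose that $(\operatorname{ad}X)^m\ne0=(\operatorname{ad}X)^{m+1}$ for some $X\in\mathfrak g$, and that $m(2\alpha-1)>1$. Then there are metrics, regular data $U$ and a time $T<\infty$ such that (3) has no bounded Lipschitz solution on $G\times[0,T]$.

*Proof.* Choose $Y$ with $A^mY\neq0$, and use the Hamiltonian (6). The vectors $Y,AY,\dots,A^mY$ are independent. Any dependence of $X$ on them would, after applying $A$, reduce to $X\in\mathbb RA^mY$. Then $[X,Z]=X$ for some $Z$, which is impossible in type R. So we may choose $p_0\in\mathfrak g^*$ with
$$p_0(X)=0,\qquad p_0(A^jY)=1\quad(0\le j\le m).$$

In the chart, (7) shows that the Hamiltonian equals $\mathcal H_0(s,\xi)+O(|s|^2)$ for bounded $\xi$, where

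$$
\mathcal H_0(s,\xi):=\theta(\xi)\,\xi(Y)\,\xi(As).
$$

On bounded sets of $\xi$, this function is Lipschitz in $\xi$ with constant $O(|s|)$. The equation with Hamiltonian $\mathcal H_0$ has the linear solution $\langle p(t),s\rangle$, where

$$
p(t)=p_0\circ e^{r(t)A},\qquad \dot r=\theta(p)\,p(Y),\qquad r(0)=0.
$$

Both $p(Y)=\sum_{j\le m}r^j/j!$ and $|p|$ are comparable to $(1+r)^m$. Thus $\dot r\ge c(1+r)^{m(2\alpha-1)}$, and $|p(t)|\to\infty$ at a finite time $T$.

Take $U\in C_c^\infty(\mathcal M)$ with $U(0)=0$ and differential $p_0$ at $s=0$. Suppose that $W$ is a bounded Lipschitz solution on $G\times[0,T]$. By uniqueness, $W$ is invariant under left translation by $\exp(\mathbb RX)$, so it descends to $\mathcal M$.

Fix $T'<T$ and a small $\epsilon>0$. We claim that, for $K$ large,

$$
|W(s,t)-\langle p(t),s\rangle|\le Ke^{Kt}|s|^2\qquad(|s|\le\epsilon,\ t\le T'). \tag{8}
$$

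For large $K$ this holds at $t=0$ and at $|s|=\epsilon$. Suppose that, for some $\delta>0$, the function
$$W-\langle p(t),s\rangle-Ke^{Kt}|s|^2-\delta t$$
has a positive maximum. At the maximum point, the covector $\xi=p(t)+2Ke^{Kt}s$ is bounded by the Lipschitz constant of $W$ in the chart. The subsolution inequality gives

$$
K^2e^{Kt}|s|^2+\delta\le\mathcal H_0(s,\xi)-\mathcal H_0(s,p(t))+C|s|^2\le C'(Ke^{Kt}+1)|s|^2,
$$

with $C'$ independent of $K$. This is false for large $K$. The lower bound in (8) follows in the same way.

By (8), $W(\cdot,t)$ is differentiable at $s=0$ with differential $p(t)$ for every $t<T$. Since $|p(t)|\to\infty$, it cannot be Lipschitz up to time $T$. ∎

**Corollary 5.3 (Nilpotent groups).** Let $G$ be nilpotent of step $k\ge2$.

1. If some $(\operatorname{ad}X)^{k-1}\ne0$, the layer is stable on $G$ if and only if $\alpha\le k/(2k-2)$. This covers all groups of step three, the free nilpotent groups and the unitriangular groups.
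2. The layer is stable on $G$ for every $\alpha\in(1/2,1]$ if and only if $k=2$.

*Proof.* Combine Lemma 3.2 with Theorems 5.1 and 5.2. In the free case, take $X$ to be a generator. In the unitriangular case, take the sum of the superdiagonal matrix units. If $(\operatorname{ad}X)^2=0$ for all $X$, then $[X,[Y,Z]]$ is alternating and vanishes by the Jacobi identity. So some $(\operatorname{ad}X)^2$ is non-zero whenever $k\ge3$. ∎

For the value $\alpha=0.65$ used in [1], free nilpotent groups are thus stable up to step four and unstable from step five.

### 5.3 Shocks

Under exponential growth even continuity fails. The following barrier moves a fixed amount of contrast arbitrarily close to a level set $\{\phi=0\}$ in bounded time.

**Lemma 5.4 (Barrier).** Let $\kappa,\eta,\delta,b>0$. There is a $C^1$ function $B(\phi,t)\le0$ on $(0,\infty)\times[0,\infty)$ such that:

1. $B_\phi\ge0$ and $B_t\le\kappa\phi B_\phi^{2\alpha}$;
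2. $B=0$ for $\phi\ge\eta$, and $B\to-\infty$ as $\phi\downarrow0$, uniformly in $t$;
3. $B(\phi,0)\le-b$ for $\phi\le\eta/2$;
4. $B(\phi,t)\ge-\eta\,((2\alpha-1)\kappa t)^{1-q}-\delta\log_+^2(\eta/\phi)$ for $t>0$.

*Proof.* Put $z=(1-(\phi/\eta)^{1/q})_+$ and
$$B=-a(t)z^q-\delta\log_+^2(\eta/\phi),\qquad \dot a=-\kappa\eta^{1-2\alpha}a^{2\alpha},$$
with $a(0)$ large enough for property 3. We have
$$B_\phi\ge a\,z^{q-1}\phi^{1/q-1}\eta^{-1/q}.$$
Since $2\alpha(q-1)=q$ and $2\alpha(1/q-1)=-1$, it follows that
$$\kappa\phi B_\phi^{2\alpha}\ge\kappa\eta^{1-2\alpha}a^{2\alpha}z^q=B_t.$$
Integrating the equation for $a$ gives property 4, whatever the value of $a(0)$. ∎

The Gaussian scale space of a step edge has the form $F(y_1/\sigma)$, with $F$ an error function. It is covered by the next theorem.

**Theorem 5.5 (Edges in position-scale space).** On $\mathbb P_d$, take $\mathbf c=0$ and two metrics (2) with
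$$(a_+-a_-)(b_+-b_-)<0.$$
Let $U=F(y_1/\sigma)$, where $F\in C^1(\mathbb R)$ is bounded and strictly increasing and $(1+|u|)F'(u)$ is bounded. Then for large $T$ there is no bounded continuous solution of (3) on $[0,T]$ with initial value $U$.

The same holds on any $G$ acting transitively on $\mathbb P_d$ by similarities, for the pulled-back data and any left-invariant dual metrics extending $Q_\pm$.

*Proof.* We work on $G$; the first statement follows by taking $G=SIM(d)$. The function $u=y_1/\sigma$ satisfies $Q_\pm(\nabla u)=a_\pm u^2+b_\pm$. Hence

$$
\mathcal H(\nabla u)=f(u):=(a_+u^2+b_+)^\alpha-(a_-u^2+b_-)^\alpha.
$$

This even function has two simple zeros. At one of them, say $u_0$, we have $f'(u_0)>0$. Choose $\kappa,\eta>0$ so that $f(u)/(u-u_0)\ge\kappa$ for $0<|u-u_0|\le\eta$. Take $b=\sup F-\inf F$ in Lemma 5.4, and set

$$
V=\max\{\inf F,\ F(u_0+\eta/2)+B(u-u_0,t)\}\quad\text{for }u>u_0,
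$$

with $V=\inf F$ elsewhere.

By properties 1 and 2, $V$ is a bounded Lipschitz subsolution. By property 3, $V\le U$ at $t=0$. So any bounded continuous solution satisfies $W\ge V$. Letting $\delta\to0$, we obtain

$$
W\ge F(u_0+\eta/2)-Ct^{1-q}\qquad\text{on }\{u>u_0\}.
$$

Since $\mathcal H$ is even, $-W$ solves the equation with Hamiltonian $-\mathcal H$. The same argument with $\phi=u_0-u$ gives

$$
W\le F(u_0-\eta/2)+Ct^{1-q}\qquad\text{on }\{u<u_0\}.
$$

For large $t$ these bounds force a jump across $\{u=u_0\}$. ∎

**Theorem 5.6.** Let $G$ have exponential growth and let $\alpha\in(1/2,1]$. There are metrics, regular data $U$ and a time $T<\infty$ such that (3) has no bounded continuous solution on $G\times[0,T]$.

*Proof.* If $G$ acts transitively on some $\mathbb P_d$ by similarities, apply Theorem 5.5 with $F$ an error function. Otherwise Lemma 3.2 provides $X$ such that $A=-\operatorname{ad}X$ is diagonalizable over $\mathbb R$ and, after rescaling $X$, has largest eigenvalue $1$.

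Choose $\mathfrak m$ to be $A$-invariant, with an inner product for which $A$ is symmetric. Let $Y\in\mathfrak m$ be a unit vector with $AY=Y$, and write $s=s_1Y+s'$ with $s'\perp Y$. We use the Hamiltonian (6) and the function

$$
\phi(s):=s_1+s_1^2-\sqrt{|s'|^2+\delta^2}.
$$

All constants below are independent of $\delta$ and $\eta$. For small $\epsilon$ and $|s|\le\epsilon$, (7) gives

$$
X\phi\ge\phi+s_1^2,\qquad Y\phi\ge\tfrac12,\qquad |\nabla\phi|\le C.
$$

On $\Omega:=\{\phi>0,\ |s|<\epsilon\}$ we have $s_1>0$ and $|s'|\le2s_1$. So there is $\kappa>0$ such that
$$\mathcal H(\nabla\phi)\ge2\kappa(\phi+|s|^2)\qquad\text{on }\Omega.$$

Let $\zeta\ge0$ be smooth, equal to $0$ for $|s|\le\epsilon/2$, and at least $3$ near $|s|=\epsilon$. There is $C_0>0$ such that

$$
\mathcal H(\mu\nabla\phi-\nabla\zeta)\ge\kappa\phi\,\mu^{2\alpha}-C_0\qquad\text{on }\Omega,\text{ for all }\mu\ge0. \tag{9}
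$$

Indeed, this is clear where $|s|<\epsilon/2$. Elsewhere $\nabla\zeta$ changes the left side by at most $C(1+\mu^{2\alpha-1})$. Up to a constant, that error is absorbed by the term $2\kappa|s|^2\mu^{2\alpha}$.

Put $T=1/(4C_0)$, and choose $\eta$ so small that $\eta((2\alpha-1)\kappa T)^{1-q}\le1/4$. Take $U\in C_c^\infty(\mathcal M)$ with $|U|\le1$ and
$$U=\pm1\quad\text{on }\{\pm s_1\ge\eta/4,\ |s|\le\epsilon\}.$$
With $b=2$ in Lemma 5.4, define

$$
V=\max\{-1,\ 1+B(\phi,t)-\zeta-C_0t\}\quad\text{on }\Omega,
$$

and $V=-1$ elsewhere. By (9) with $\mu=B_\phi$, the pullback of $V$ is a bounded Lipschitz subsolution on $G$. At $t=0$ we have $V=-1$ where $\phi\le\eta/2$, while $U=1$ on the rest of $\Omega$. So $V\le U$.

Let $W$ be a bounded continuous solution. Comparison, followed by $\delta\to0$, yields

$$
W(\exp(s_1Y),T)\ge\tfrac12\qquad(0<s_1<\epsilon/2).
$$

Applying the argument to $-W$, $-\mathcal H$ and $\phi(-s)$ gives $W(\exp(-s_1Y),T)\le-\tfrac12$ for the same $s_1$. This contradicts continuity at $e$. ∎

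Together with Lemma 3.2 and Theorem 5.1, this characterizes polynomial growth.

**Corollary 5.7.** A connected Lie group has polynomial growth if and only if the CDE layer is stable on it for some $\alpha>1/2$.

**Remark (Behaviour of the solver).** In the examples above, the Lipschitz constants of the solver's iterates on $[0,T]$ are unbounded as $h\to0$. Otherwise the compactness argument of Theorem 5.1 would produce a Lipschitz solution.

**Remark (Support of the data).** Our data extend to infinity in $G$, as the lift of an edge does. For a jump this is necessary. The iterates satisfy $\|V_j(g\,\cdot)-V_j\|_\infty\le\|U(g\,\cdot)-U\|_\infty$, so they are locally equicontinuous when $U$ is continuous and compactly supported.

## 6 Layers With Diffusion

In this section $\alpha<1$ and $\mathcal G_1$ is the reference metric. Diffusion and the non-linear terms have the same order $2\alpha$, so scaling does not decide which one prevails for large data. We show that diffusion does, at the level of the solver itself.

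We use two standard facts. First, the Ricci curvature is bounded below. Hence, if $V$ has oscillation at most $\omega$ and $\operatorname{Lip}V\le M$, then [16]

$$
\operatorname{Lip}(e^{\tau\Delta}V)\le\min\{e^{K\tau}M,\ C_2\,\omega\,(1+\tau^{-1/2})\}. \tag{10}
$$

Second, $P_h=\mathbb E\,e^{\tau_h\Delta}$, where $\tau_h=h^{1/\alpha}\tau_1$ is the positive stable variable with $\mathbb Ee^{-\lambda\tau_h}=e^{-h\lambda^\alpha}$. The variable $\tau_1$ has finite negative moments, and $\mathbb P(\tau_1>x)\ge c\min\{1,x^{-\alpha}\}$.

**Lemma 6.1 (Diffusion step).** For $h\le1$ we have $\operatorname{Lip}(P_hV)\le C_3\,\omega\,h^{-1/(2\alpha)}$. If $M\ge4C_2\omega$, then also

$$
\operatorname{Lip}(P_hV)\le M\Big[1+Ch-c\min\{1,\ h(M/\omega)^{2\alpha}\}\Big].
$$

*Proof.* The first bound is the average of the second entry in (10). For the other, put $\tau_*=(4C_2\omega/M)^2\le1$. The right side of (10) is at most $M/2$ for $\tau>\tau_*$, and at most $M(1+C(1-e^{-\tau}))$ for $\tau\le\tau_*$. Now average, using
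$$\mathbb E(1-e^{-\tau_h})\le h,\qquad \mathbb P(\tau_h>\tau_*)\ge c\min\{1,h\tau_*^{-\alpha}\}.\qquad∎$$

**Theorem 6.2.** Let $\alpha\in(1/2,1)$, let $G/H$ and the parameters of (1) be arbitrary, and let $U$ be bounded and Lipschitz with oscillation $\omega$. There is a unique global solution of (1), in the form

$$
W(t)=P_tU+\int_0^tP_{t-t'}\,\mathcal H(\nabla W(t'))\,dt', \tag{11}
$$

with $W$ and $\nabla W$ bounded on bounded time intervals. The solver converges to it locally uniformly, and

$$
\operatorname{Lip}W(t)\le C\big(\omega\,t^{-1/(2\alpha)}+\omega+\omega^{2\alpha}\big)\qquad(t>0),
$$

with $C$ independent of $U$ and $t$.

*Proof.* We may assume $\omega>0$. Let $V_n$ be the iterate just after the $n$-th diffusion substep. Then
$$V_{n+1}=P_hN_hV_n,\qquad N_h:=C_hE_hD_h.$$
No substep increases the oscillation, so $M_n:=\operatorname{Lip}V_n\le C_3\omega h^{-1/(2\alpha)}$. Consequently $hM_n^{2\alpha-1}\to0$ uniformly in $n$, and $h(M_n/\omega)^{2\alpha}$ is bounded.

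For small $h$, inequality (5) and $\Lambda(r)\le e^{Cr}$ give
$$\operatorname{Lip}(N_hV_n)\le M_n\big(1+Ch(1+M_n^{2\alpha-1})\big)\le2M_n.$$
When $M_n\ge4C_2\omega$, Lemma 6.1 now yields

$$
M_{n+1}\le M_n\Big[1+Ch(1+M_n^{2\alpha-1})-ch(M_n/\omega)^{2\alpha}\Big].
$$

Put $M_*=C_4(\omega+\omega^{2\alpha})$ with $C_4$ large. If $M_n\ge M_*$, half of the negative term absorbs the positive terms of order $h$, and so
$$(\omega/M_{n+1})^{2\alpha}\ge(\omega/M_n)^{2\alpha}+\alpha ch.$$
If $M_n<M_*$, Lemma 6.1 with $M=2M_*$ gives $M_{n+1}\le3M_*$. Therefore

$$
M_n\le\max\Big\{3M_*,\ \min\{M_1,\ C\omega(nh)^{-1/(2\alpha)}\}\Big\}, \tag{12}
$$

where $M_1\le C(\operatorname{Lip}U+\omega)$.

It remains to pass to the limit. The functions $R_j=(N_hV_j-V_j)/h$ are uniformly bounded by Lemma 4.3, and

$$
V_n=P_{(n-1)h}V_1+h\sum_{j=1}^{n-1}P_{(n-j)h}R_j. \tag{13}
$$

Fix $0<\beta<2\alpha-1$. Interior estimates for the heat equation are uniform on $G$ by homogeneity. After subordination they give, on bounded time intervals,
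$$\|P_tV\|_{C^{1,\beta}}\le Ct^{-(1+\beta)/(2\alpha)}\|V\|_\infty.$$
This singularity is integrable. Hence the $V_n$ are bounded in $C^{1,\beta}_b$ when $nh$ stays in a compact subset of $(0,\infty)$. There $R_n=\mathcal H(\nabla V_n)+o(1)$, by Lemma 4.3.

The iterates are equicontinuous in time by (12) and (13). A subsequence therefore converges locally uniformly, together with its gradients at positive times. Dominated convergence turns (13) into (11), and (12) gives the stated estimate.

Finally, two solutions of (11) satisfy
$$\|\nabla(W-W')(t)\|_\infty\le C\int_0^t(t-t')^{-1/(2\alpha)}\|\nabla(W-W')(t')\|_\infty\,dt'.$$
They agree by Gronwall's inequality, so the whole family converges. ∎

## 7 Conclusion

The behaviour of a PDE-G-CNN layer without diffusion is governed by the growth of the adjoint representation. Roto-translation layers are well posed for all parameters. Nilpotent groups of higher step impose a threshold on $\alpha$, and groups of exponential growth admit shocks for every $\alpha>1/2$. For $\alpha<1$, any positive amount of diffusion restores well-posedness.

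Our results concern exact kernels on a continuous domain. They show that singular parameters exist, and do not say whether training reaches them. For a general group of polynomial growth, the bounds of Theorems 5.1 and 5.2 need not meet, and we have not determined the exact threshold in those cases.

## Appendix A

### A.1 Proof of Lemma 3.2

Let $\mathfrak k\subset\mathfrak{gl}(E)$ be a Lie algebra of type R acting irreducibly on a real vector space $E$. Irreducibility makes $\mathfrak k$ reductive, and type R makes its semisimple part compact. By Schur's lemma its centre lies in a copy of $\mathbb R$ or $\mathbb C$. Thus, for a suitable inner product,

$$
\mathfrak k\subset\mathbb R\,\mathrm{Id}\oplus\mathfrak{so}(E). \tag{14}
$$

*Part 1.* Apply (14) to the composition factors of the adjoint representation. The scalar parts vanish, because all eigenvalues are imaginary. So the operators $\operatorname{ad}Z$ are simultaneously block triangular with skew-symmetric diagonal blocks.

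Along a path of length $r$ with left-trivialized velocity $Z(t)$, we have $\frac d{dt}\mathrm{Ad}_g=\mathrm{Ad}_g\operatorname{ad}Z$. Expand the solution around the orthogonal block-diagonal flow. The term of order $j$ is $O(r^j)$, and it vanishes once $j$ reaches the number of blocks. There are at most $\dim G$ blocks. In the nilpotent case, use the $k$ blocks of the lower central series.

*Part 2.* If a Levi factor is non-compact, take $X$ to be the semisimple element of an $\mathfrak{sl}_2$-triple.

Otherwise let $\mathfrak g'$ be a quotient of least dimension that is not of type R. It is not semisimple, so it has a minimal abelian ideal $E$, and $\mathfrak g'/E$ is of type R. The action on $E$ satisfies (14), and some $X\in\mathfrak g'$ has scalar part $1$.

The generalized eigenspaces of $\operatorname{ad}X$ with imaginary eigenvalues form a subalgebra $\mathfrak l$ complementary to $E$. We obtain a homomorphism
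$$\mathfrak g\to\mathfrak g'=E\rtimes\mathfrak l\to\mathfrak{sim}(E).$$
Let $G''$ be the connected subgroup of $SIM(E)$ generated by its image. It contains all translations and a similarity that is not an isometry. It therefore acts transitively on $\mathbb P_{\dim E}$ and has trivial centre. Thus $G''$ is the adjoint group of its Lie algebra, onto which $G$ maps. ∎

### A.2 Proof of Lemma 4.2

We double the variables. Let $\chi\ge0$ be a smooth proper function on $G$ with bounded gradient. Let $\psi\ge0$ be smooth, equal to $\frac12|\log g|^2$ near $e$, and bounded below by a positive constant elsewhere.

If the claim fails, there is $\lambda>0$ such that, for all small $\delta>0$, the function

$$
V(x,t)-W(y,t')-\frac{\psi(y^{-1}x)+(t-t')^2}{\varepsilon}-\delta\chi(x)-\lambda t
$$

has a maximum bounded below by a positive number independent of $\varepsilon$.

Fix $\delta$ and let $\varepsilon\to0$. The maximum points stay in a compact set, and $Z:=\log(y^{-1}x)$ and $t-t'$ tend to zero. Semicontinuity and the initial inequality imply that eventually $t,t'>0$. The viscosity inequalities then give $\lambda\le\mathcal H(p)-\mathcal H(p')$, where

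$$
p=\frac{Z+O(|Z|^2)}{\varepsilon}+\delta\nabla\chi(x),\qquad p'=\frac{Z+O(|Z|^2)}{\varepsilon}.
$$

One of $|p|,|p'|$ is bounded by the Lipschitz constant. Hence $|Z|=O(\varepsilon)$, both covectors are bounded independently of $\varepsilon$ and $\delta$, and $|p-p'|=O(\varepsilon+\delta)$. For small $\varepsilon$ and $\delta$ this contradicts the continuity of $\mathcal H$. ∎
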